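# A Three-Series Theorem for Regularized Gradient Clipping under Heavy-Tailed Noise and Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized gradient clipping ($\delta$-GClip) never scales a gradient by less than a floor $\delta$, and it includes SGD and standard clipping (G-Clip) as special cases. Its guarantees under $s$-Hölder gradients and noise with a bounded $\alpha$-th moment concern runs of fixed length and require $\alpha\ge1+s$. We determine which schedules of step sizes, thresholds and floors make an infinite run converge almost surely. We prove two results. First, for all $s\in(0,1]$ and $\alpha\in(1,2]$, a regular schedule converges on every problem if and only if three explicit series are finite. One of them is $\sum_k\eta_k^p$, where $p-1$ is the harmonic mean of $s$ and $\alpha-1$. Second, for i.i.d. isotropic heavy-tailed noise and a fixed threshold, we find exactly how fast the floor must decay. For example, take $s=\frac14$, tail index $\frac32$ and steps $k^{-3/4}$. Then G-Clip converges on every objective, while for each fixed $\delta>0$ there is an infinitely differentiable objective on which $\delta$-GClip drives the loss to $+\infty$ with high probability.

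## 1 Introduction

A stochastic gradient method minimizes a loss $f$ using noisy evaluations $g_k=\nabla f(x_k)+\xi_k$. The oldest question about such a method is which step sizes $\eta_k$ make it converge. Under Lipschitz gradients and finite variance, the conditions $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ of Robbins and Monro (1951) ensure that $f(x_k)$ converges and $\nabla f(x_k)\to0$ almost surely (Bertsekas and Tsitsiklis, 2000). For $s$-Hölder gradients, the known sufficient condition is $\sum\eta_k^{1+s}<\infty$ (Lei et al., 2020; Patel and Zhang, 2021).

When the noise has only an $\alpha$-th moment, the usual remedy is to clip it (Zhang et al., 2020). Tucat et al. (2025) added a floor to the clipping factor in order to obtain a training guarantee for wide networks. Their method, $\delta$-GClip, is
$$x_{k+1}=x_k-\eta\min\Big\{1,\max\Big\{\delta,\frac{\gamma}{\|g_k\|}\Big\}\Big\}g_k .$$

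Zaman and Mukherjee (2026) studied SGD, $\delta$-GClip and G-Clip with Hölder gradients and heavy tails together. They bound the average gradient over $T$ steps, with parameters tuned to $T$. Their results for SGD and $\delta$-GClip need $\alpha\ge1+s$. In their experiments, however, $\delta$-GClip behaves much like G-Clip when $\alpha<1+s$.

An average of gradient norms does not show whether the loss settles. The distinction matters for $\delta$-GClip, because the floor lets a fraction of every outlier into the iterate for as long as training continues.

*We therefore ask which schedules of step sizes, thresholds and floors make $\delta$-GClip converge almost surely. We also ask whether a small floor is harmless when the noise is i.i.d. and isotropic, so that clipping does not bias the direction of descent.*

**Organization.** Section 2 summarizes the results and compares them with earlier work. Section 3 gives definitions and assumptions. Section 4 proves the three-series theorem, and Section 5 treats isotropic noise. Section 6 concludes. Appendix A reviews the literature and credits the techniques we borrow. Appendices B and C prove the auxiliary lemmas.

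## 2 Summary of Main Results

Call a schedule *safe* if $f(x_k)$ converges and $\nabla f(x_k)\to0$ almost surely, on every objective that is bounded below and has an $s$-Hölder gradient. Put
$$p=1+\frac{2s(\alpha-1)}{\alpha-1+s},\qquad p_2=1+\frac{2s}{1+s}.$$
Thus $p_2$ is the value of $p$ at $\alpha=2$, and $p\le\alpha$ exactly when $\alpha\ge1+s$.

**Theorem 2.1 (Informal Statement of Theorem 4.1: Bounded $\alpha$-th Moment).** A regular schedule $(\eta_k,\gamma_k,\delta_k)$ is safe for all noise with a bounded $\alpha$-th moment if and only if the following series are finite:
$$\sum_k\eta_k^p,\qquad\sum_k\frac{\eta_k}{\gamma_k^{2(\alpha-1)}},\qquad\sum_k\eta_k^\alpha\Big(\delta_k^\alpha+\min\{1,\eta_k\gamma_k\}^{(1+s-\alpha)_+}\Big).$$

Each series measures one way to fail. The first measures how far noise can lift the iterate along a finely rippled slope. The second measures how far clipping bias can push it uphill. The third measures the large jumps that survive clipping.

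**Theorem 2.2 (Informal Statement of Theorem 5.1: Isotropic Noise).** Fix the threshold, and let the noise be i.i.d. and isotropic with tail index $\alpha\in(1,2)$. Suppose that $\sum\eta_k^{p_2}<\infty$. Then G-Clip is safe, and $\delta$-GClip with non-increasing floors is safe if and only if
$$\sum_k\delta_k^{\frac{2s\alpha}{\alpha-1+s}}\eta_k^p<\infty\quad(\text{for }\alpha>1+s),\qquad\sum_k(\delta_k\eta_k)^\alpha<\infty\quad(\text{for }\alpha<1+s).$$

### 2.1 Comparison with Existing Results

**Regime 1: bounded moment, $\alpha\ge1+s$.** With suitable thresholds, all three methods are safe exactly when $\sum\eta_k^p<\infty$. For $\alpha>1+s$ we have $p>1+s$. This strictly weakens the step-size condition of Lei et al. (2020) and Patel and Zhang (2021), and it needs no second moment.

**Regime 2: bounded moment, $\alpha<1+s$.** Zaman and Mukherjee (2026) leave the convergence of $\delta$-GClip open here. We show that with a fixed floor it is safe exactly when $\sum\eta_k^\alpha$ and the second series are finite. G-Clip tolerates the larger exponent $p$. Their finite-horizon rate for G-Clip in this regime equals $T^{-(1-1/p)}$.

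**Regime 3: isotropic noise, fixed threshold.** Bounded nonlinearities are known to cope with symmetric heavy tails (Jakovetić et al., 2023; Armacki et al., 2025). We show that any fixed floor gives back the step-size restriction of unclipped SGD. This happens even for $\alpha>1+s$, where Regime 1 shows no difference between the methods.

| Noise and thresholds | SGD | $\delta$-GClip, fixed $\delta>0$ | G-Clip |
|---|---|---|---|
| Bounded moment, $\alpha\ge1+s$, best $\gamma_k$ | $p$ | $p$ | $p$ |
| Bounded moment, $\alpha<1+s$, best $\gamma_k$ | $\alpha$ | $\alpha$ | $p$ |
| Isotropic, $1+s<\alpha<2$, fixed $\gamma$ | $p$ | $p$ | $p_2>p$ suffices |
| Isotropic, $\alpha<1+s$, fixed $\gamma$ | $\alpha$ | $\alpha$ | $p_2>\alpha$ suffices |

*Table 1: An entry $q$ means that the method is safe if and only if $\sum\eta_k^q<\infty$. The two entries marked "suffices" are sufficient conditions only.*

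## 3 Mathematical Preliminaries

Fix $s\in(0,1]$ and $\alpha\in(1,2]$. We write $\mathbb E_k$ for expectation given the history $\mathcal F_k$ before $\xi_k$ is drawn. The letters $C,c$ denote positive constants that do not depend on $k$.

**Definition 1 (Objectives).** The class $\mathcal H_s$ consists of the differentiable $f:\mathbb R^d\to\mathbb R$ that are bounded below by some $f^\star$ and satisfy $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^s$ for some $L$.

**Definition 2 ($\delta$-GClip with a Schedule).** Let $\eta_k$ be non-increasing with $\eta_k\to0$ and $\sum\eta_k=\infty$. Let $\gamma_k\in(0,\infty]$ and $\delta_k\in[0,1]$. The iteration is
$$x_{k+1}=x_k-\eta_k\varphi_k(g_k),\qquad\varphi_k(g)=\min\Big\{1,\max\Big\{\delta_k,\frac{\gamma_k}{\|g\|}\Big\}\Big\}g,$$
where $g_k=\nabla f(x_k)+\xi_k$. The choice $\delta_k=0$ is G-Clip. Either $\gamma_k=\infty$ or $\delta_k=1$ is SGD.

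Directly from the definition,
$$\|\varphi_k(g)\|\ge\max\{\delta_k\|g\|,\min\{\|g\|,\gamma_k\}\},\quad\|\varphi_k(g)-\delta_kg\|\le\gamma_k,\quad\|\varphi_k(g)-g\|\le(\|g\|-\gamma_k)_+.\tag{1}$$
Off the spheres of radii $\gamma_k$ and $\gamma_k/\delta_k$, the Jacobian of $\varphi_k$ is symmetric with eigenvalues in $[0,1]$. Hence $\varphi_k$ is 1-Lipschitz.

**Definition 3 (Safe Schedule).** A schedule is safe for a class of noises if, for every noise in the class, every $f\in\mathcal H_s$ and every $x_1$, almost surely $f(x_k)$ has a finite limit and $\nabla f(x_k)\to0$.

**Assumption 1 (Bounded Moment).** For some $\sigma<\infty$, we have $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^\alpha\le\sigma^\alpha$. The dimension is arbitrary.

**Assumption 2 (Regular Schedule).** The sequence $\gamma_k$ is non-decreasing, $\eta_k\gamma_k$ is monotone, and $\bar\delta:=\sup_k\delta_k<1$.

**Assumption 3 (Isotropic Noise).** The threshold is a constant $\gamma<\infty$ and $\delta_k$ is non-increasing. The $\xi_k$ are i.i.d. copies of an orthogonally invariant vector $\xi\in\mathbb R^d$, $d\ge1$. The law of $\|\xi\|$ has no atoms, $\mathbb P(\|\xi\|<\gamma)>0$, and $r^\alpha\mathbb P(\|\xi\|>r)$ has a positive finite limit as $r\to\infty$, where $\alpha<2$.

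Assumption 3 covers isotropic $\alpha$-stable noise. It also covers the Pareto noise in the experiments of Zaman and Mukherjee (2026), without their truncation and with $\gamma$ above the Pareto scale.

We use the length scale $\mu_k=\eta_k^{(\alpha-1)/(\alpha-1+s)}$. It satisfies
$$\eta_k^\alpha\mu_k^{1+s-\alpha}=\eta_k\mu_k^{2s}=\eta_k^p,\qquad\eta_k/\mu_k\to0,\qquad\eta_k\mu_k^{s-1}\to0.\tag{2}$$

Our counterexamples rely on two elementary facts. A function bounded by $Cw^s$ and Lipschitz with constant $Cw^{s-1}$ is $s$-Hölder with constant $2C$. A bounded continuous function on $\mathbb R$ is $s$-Hölder if it is uniformly so on the pieces of a partition into intervals of length at least 1.

## 4 Convergence of $\delta$-GClip under a Bounded $\alpha$-th Moment

Put $\rho_k=\min\{1,\eta_k\gamma_k\}$ and
$$S_1=\sum_k\eta_k^p,\qquad S_2=\sum_k\eta_k\gamma_k^{2-2\alpha},\qquad S_3=\sum_k\eta_k^\alpha\big(\delta_k^\alpha+\rho_k^{(1+s-\alpha)_+}\big).$$

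**Theorem 4.1 (Three-Series Theorem).** Let Assumption 2 hold. The schedule is safe for the noises satisfying Assumption 1 if and only if $S_1$, $S_2$ and $S_3$ are all finite. If one of them is infinite, convergence fails with probability at least $\frac12$ on a one-dimensional problem with independent additive noise.

**Remark (Explicit Schedules).** For $\gamma_k=\mu_k/\eta_k$, identity (2) reduces the three conditions to
$$\sum\eta_k^p<\infty\quad\text{and}\quad\sum(\delta_k\eta_k)^\alpha<\infty.$$
Both are necessary for every regular choice of thresholds. This gives the first two rows of Table 1.

### 4.1 Auxiliary Lemmas

For $m>0$ define
$$\omega_m(r)=\min\{m^{s-1}r^2,r^{1+s}\},\qquad\Omega_m(r)=\min\{\omega_m(r),r\}.$$
Any non-decreasing $\Theta\ge0$ with $\Theta(2r)\le4\Theta(r)$ satisfies $\Theta(a+b)\le4\Theta(a)+4\Theta(b)$. This applies to both functions.

**Lemma 4.2 (Moments and Martingales).**

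(a) Let $1\le a\le\alpha\le b\le2$ and $Y\ge0$. Suppose either that $\mathbb EY^\alpha\le\sigma^\alpha$, or that $a<\alpha<b$ and $\mathbb P(Y>r)\le(\sigma/r)^\alpha$ for all $r>0$. Then $\mathbb E\min\{(tY)^a,(tY)^b\}\le Ct^\alpha$ for all $t\ge0$. In particular, when this applies with $(a,b)=(1+s,2)$,
$$\mathbb E\,\omega_m(tY)\le Ct^\alpha m^{1+s-\alpha}.$$

(b) Let $X_k$ be integrable and $\mathcal F_{k+1}$-measurable, and suppose $e_k:=\mathbb E\min\{\|X_k\|^2,\|X_k\|\}$ is summable. Then $\sum(X_k-\mathbb E_kX_k)$ converges almost surely, and
$$\mathbb P\Big(\sup_{n\le u\le v}\Big\|\sum_{k=u}^v(X_k-\mathbb E_kX_k)\Big\|>1\Big)\le C\sum_{k\ge n}e_k.$$

**Lemma 4.3 (Convergence Criterion).** Let $f\in\mathcal H_s$, $G_k=\nabla f(x_k)$ and $x_{k+1}=x_k-\eta_k(h_k+\zeta_k)$, where $h_k$ is an $\mathcal F_k$-measurable nonnegative multiple of $G_k$. Suppose there are deterministic sequences $\beta_k\to0$ and $m_k\downarrow0$ such that:

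- **(H1)** $c\min\{\|G_k\|,1\}\le\|h_k\|\le\|G_k\|$;
- **(H2)** $\|\mathbb E_k\zeta_k\|\le\frac14\|h_k\|+\beta_k$ for all large $k$;
- **(H3)** $\eta_km_k^{s-1}\to0$, $\ \sum\eta_k(\beta_k^2+m_k^{2s})<\infty$ and $\sum\mathbb E\,\Omega_{m_k}(\eta_k\|\zeta_k\|)<\infty$.

Then, almost surely, $f(x_k)$ has a finite limit and $G_k\to0$.

We say that a schedule *climbs* if $\mathbb P(f(x_k)\to\infty)\ge\frac12$ for some $f\in\mathcal H_s$ on $\mathbb R$, some $x_1$, and some independent noise satisfying Assumption 1.

**Lemma 4.4 (Climbing by Bias).** Under Assumption 2, if $\eta_k\gamma_k\to0$ and $S_2=\infty$, the schedule climbs.

**Lemma 4.5 (Climbing by Jumps).** Let $r_k\downarrow0$, and let $\mathcal K$ be a set of indices on which $\mu_k\le r_k\le\eta_k\gamma_k$. If $\sum_{k\in\mathcal K}\eta_k^\alpha r_k^{1+s-\alpha}=\infty$, the schedule climbs.

The proofs are in Appendix B.

### 4.2 Proof of Theorem 4.1

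**Sufficiency.** We apply Lemma 4.3 with $h_k=\varphi_k(G_k)$, $\zeta_k=\varphi_k(G_k+\xi_k)-h_k$ and $m_k=\mu_k$. Condition (H1) follows from (1). The Lipschitz property and (1) give
$$\|\zeta_k\|\le\|\xi_k\|,\qquad\|\zeta_k\|\le\delta_k\|\xi_k\|+\min\{\|\xi_k\|,2\gamma_k\}.\tag{3}$$

Since $S_2<\infty$ and $\sum\eta_k=\infty$, the thresholds tend to infinity. If $\|G_k\|\le\gamma_k/2$, then $h_k=G_k$ and
$$\|\mathbb E_k\zeta_k\|=\|\mathbb E_k[\varphi_k(g_k)-g_k]\|\le\mathbb E_k\big[\|\xi_k\|\mathbf 1_{\{\|\xi_k\|>\gamma_k/2\}}\big]\le2\sigma^\alpha\gamma_k^{1-\alpha}=:\beta_k.$$
Otherwise, for large $k$, we have $\|h_k\|\ge\gamma_k/2\ge4\sigma\ge4\|\mathbb E_k\zeta_k\|$. This proves (H2).

The first two parts of (H3) follow from (2) and the finiteness of $S_1$ and $S_2$. If $\alpha\ge1+s$, then (2), (3) and Lemma 4.2(a) give
$$\mathbb E\,\Omega_{\mu_k}(\eta_k\|\zeta_k\|)\le C\eta_k^\alpha\mu_k^{1+s-\alpha}=C\eta_k^p.$$
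If $\alpha<1+s$, then $\Omega_m(r)\le r^\alpha\min\{1,r\}^{1+s-\alpha}$. The second bound in (3) then gives
$$\mathbb E\,\Omega_{\mu_k}(\eta_k\|\zeta_k\|)\le C\eta_k^\alpha\big(\delta_k^\alpha+\rho_k^{1+s-\alpha}\big).$$
So (H3) holds in both cases.

**Necessity.** If one of the series is infinite, at least one of the following cases occurs.

**Case 1: either $\sum(\delta_k\eta_k)^\alpha=\infty$, or $\inf\eta_k\gamma_k>0$ and $\sum\eta_k^\alpha=\infty$.** Put $t_k=\delta_k\eta_k$ in the first situation and $t_k=\eta_k$ in the second. When $0<t_k\le1$, let $\xi_k=\pm1/t_k$ with probability $t_k^\alpha/2$ each. In all other cases let $\xi_k=0$. Then $\mathbb E|\xi_k|^\alpha\le1$. By the second Borel–Cantelli lemma, $\xi_k\ne0$ infinitely often.

Take $f(x)=\sqrt{1+x^2}$. By (1), the step lengths at these times are eventually bounded away from zero, so $x_k$ does not converge. But $f'(x_k)\to0$ would force $x_k\to0$.

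**Case 2: Case 1 fails and $S_2=\infty$.** If $\inf\eta_k\gamma_k>0$, then $\eta_k\gamma_k^{2-2\alpha}\le C\eta_k^{2\alpha-1}\le C\eta_k^\alpha$, which would put us in Case 1. Hence the monotone sequence $\eta_k\gamma_k$ tends to zero, and Lemma 4.4 applies.

**Case 3: $S_2<\infty$ and $S_1=\infty$.** Let $r_k=\mu_k$ and $\mathcal K=\{k:\mu_k\le\eta_k\gamma_k\}$. Off $\mathcal K$ we have $\eta_k^p\le\eta_k\gamma_k^{2-2\alpha}$, which is summable. So $\sum_{\mathcal K}\eta_k^p=\infty$, and Lemma 4.5 applies by (2).

**Case 4: Case 1 fails, $S_1<\infty$ and $S_3=\infty$.** Then $\sum\eta_k^\alpha\rho_k^{(1+s-\alpha)_+}=\infty$, and so $\sum\eta_k^\alpha=\infty$. Since $S_1<\infty$, this forces $\alpha<p$, that is, $\alpha<1+s$. Since Case 1 fails, $\rho_k\downarrow0$. Let $r_k=\rho_k$ and $\mathcal K=\{k:\rho_k\ge\mu_k\}$. Off $\mathcal K$ we have $\eta_k^\alpha\rho_k^{1+s-\alpha}\le\eta_k^p$, which is summable. So Lemma 4.5 applies. ∎

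## 5 Convergence of $\delta$-GClip under Isotropic Heavy-Tailed Noise

The counterexamples above use a noise law that changes with $k$. We now fix one symmetric law in advance. Define
$$\lambda_k=(\delta_k^\alpha\eta_k^{\alpha-1})^{\frac1{\alpha-1+s}},\qquad S_{\rm floor}=\begin{cases}\sum_k\eta_k\lambda_k^{2s},&\alpha>1+s,\\[2pt]\sum_k(\delta_k\eta_k)^\alpha,&\alpha<1+s.\end{cases}$$

**Theorem 5.1 (Exact Condition on the Floor).** Let Assumption 3 hold with $\alpha\ne1+s$. Suppose that $\sum\eta_k^{p_2}<\infty$ or $\inf\delta_k>0$.

(i) The schedule is safe for this noise if and only if $S_{\rm floor}<\infty$.

(ii) Suppose that $\alpha>1+s$, $S_{\rm floor}=\infty$ and $\sum(\delta_k\eta_k)^\alpha<\infty$. Then for every $x_1$ and $\varepsilon>0$ there is an infinitely differentiable $f\in\mathcal H_s$ such that, with probability at least $1-\varepsilon$,
$$f(x_k)\to+\infty\qquad\text{and}\qquad\limsup_k\|\nabla f(x_k)\|\ge1.$$
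This $f$ has a bounded gradient, and it is coercive when $d=1$.

**Remark (An Example).** Take $s=\frac14$, $\alpha=\frac32$ and $\eta_k=k^{-3/4}$. Then $p=\frac43$, $p_2=\frac75$ and $S_{\rm floor}=\sum\delta_k/k$. So G-Clip is safe, and so is a floor of order $(\log k)^{-2}$. Part (ii) applies to every constant positive floor, and also to a floor of order $1/\log k$.

### 5.1 Auxiliary Lemmas

Assumption 3 holds throughout. Fix a unit vector $e$ and put $H_k(t)=\mathbb E\langle e,\varphi_k(te+\xi)\rangle$.

**Lemma 5.2 (Mean Update).** We have $\mathbb E\varphi_k(te+\xi)=H_k(t)e$, and $H_k$ is odd and does not depend on $e$. For $t\ge0$,
$$c\min\{t,1\}\le H_k(t)\le t.$$
There is $\kappa>0$ such that $H_k(t)/t\to\kappa$ as $t\to0$ and $k\to\infty$.

The next lemma gives a periodic slope whose mean is positive and along which the iterate nevertheless advances.

**Lemma 5.3 (Ratchet).** There are constants $c_0,\varepsilon_1,w_*>0$ and smooth $2\pi$-periodic functions $\chi,U$ with the following properties. We have $|\chi|,|\chi'|\le\frac12$, and $U$ has mean $\bar U>0$.

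Let $0<w\le w_*$ and $\Psi_w(y)=y+w\chi(y/w)$. Suppose that
$$w\le\lambda_k\le(1+\varepsilon_1)w,\qquad\eta_k\le\varepsilon_1w^{1+s},\qquad-2\le t\le w^sU(y/w).$$
Then
$$\mathbb E\,\Psi_w\big(y-\eta_k\langle e,\varphi_k(te+\xi)\rangle\big)\ge\Psi_w(y)+c_0\eta_kw^s.$$

The proofs are in Appendix C.

### 5.2 Proof of Theorem 5.1

Put $h_k=\mathbb E_k\varphi_k(g_k)$ and $\zeta_k=\varphi_k(g_k)-h_k$. By (1),
$$\mathbb E_k\zeta_k=0,\qquad\|\zeta_k\|\le\delta_k\|\xi_k\|+2\gamma.\tag{4}$$

**Sufficiency in (i).** Let $S_{\rm floor}<\infty$. We have $\sum\eta_k^{p_2}<\infty$ under either hypothesis, because $\min\{p,\alpha\}<p_2$. Lemma 5.2 gives (H1), and (H2) holds with $\beta_k=0$.

Put $\nu_k=\eta_k^{1/(1+s)}$. Take $m_k=\max\{\nu_k,\lambda_k\}$ if $\alpha>1+s$, and $m_k=\nu_k$ otherwise. Then $\eta_km_k^{s-1}\le\nu_k^{2s}\to0$. Since $\eta_k\nu_k^{2s}=\eta_k^{p_2}$, we also have $\sum\eta_km_k^{2s}<\infty$. By (4),
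$$\mathbb E\,\Omega_{m_k}(\eta_k\|\zeta_k\|)\le4\,\mathbb E\,\Omega_{m_k}(\delta_k\eta_k\|\xi\|)+C\eta_k^{p_2}.$$
We bound the first term on the right by Lemma 4.2(a).

- If $\alpha>1+s$, it is at most $C(\delta_k\eta_k)^\alpha m_k^{1+s-\alpha}\le C\eta_k\lambda_k^{2s}$.
- If $\alpha<1+s$, it is at most $C(\delta_k\eta_k)^\alpha$, taking $(a,b)=(1,1+s)$.

So (H3) holds and Lemma 4.3 applies.

**Necessity in (i).** If $\sum(\delta_k\eta_k)^\alpha=\infty$, then $\delta_k\eta_k\|\xi_k\|>1$ infinitely often, by the second Borel–Cantelli lemma. As in Case 1 of Section 4.2, convergence fails on $f(x)=\sqrt{1+\|x\|^2}$. The only remaining case is the one in (ii).

**Proof of (ii).** Under either hypothesis $\sum\eta_k^2<\infty$, since $p_2\le2$ and $\alpha<2$.

*Step 1: stages.* For $j\ge1$ let $w_j=(1+\varepsilon_1)^{-j}$ and
$$I_j=\{k:\ w_j\le\lambda_k<(1+\varepsilon_1)w_j,\ \ \eta_k\le\varepsilon_1w_j^{1+s}\},\qquad D_j=w_j^s\sum_{k\in I_j}\eta_k.$$
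Both $\lambda_k$ and $\eta_k$ decrease to zero, so the $I_j$ are successive finite intervals of indices.

With finitely many exceptions, an index in no $I_j$ satisfies $\lambda_k\le C\nu_k$. If $\sum\eta_k^{p_2}<\infty$, these indices contribute a finite amount to $S_{\rm floor}$. If $\inf\delta_k>0$, there are only finitely many of them, because $\alpha<2$ gives $\lambda_k/\nu_k\to\infty$. Hence $\sum w_j^sD_j=\infty$.

Keep only the $j\ge j_0$ with $D_j\ge w_j^{-s/2}$, where $j_0$ is large and will be fixed in Step 3. The discarded terms are summable. Renumber the kept stages $1,2,\dots$, and put $w_0=w_1$ and $n=\min I_1$. We still have $\sum w_j^sD_j=\infty$ and $\sum w_j^s<\infty$.

*Step 2: the objective.* Let $K=\max|U|$, $b_0=0$ and $b_j=b_{j-1}+c_0D_j/2$. Define $F$ through its derivative:

- $F'=-Kw_0^s$ on $(-\infty,0]$;
- $F'(y)=w_j^sU(y/w_j)$ on $[b_{j-1}+1,b_j-4]$;
- $F'=-Kw_j^s$ on $[b_j-3,b_j]$.

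On each remaining unit interval, take a convex combination of the two adjacent formulas, using a fixed smooth cutoff. Then $F'$ is smooth and $s$-Hölder, and $|F'|\le1$ when $j_0$ is large. Moreover,
$$F'\le0\ \text{ on }[b_j-3,b_j]\ \ (j\ge0),\qquad F'(y)\le w_j^sU(y/w_j)\ \text{ on }[b_{j-1}-3,b_j]\ \ (j\ge1).\tag{5}$$
Integrating over a stage gives
$$F(b_j)-F(b_{j-1})=\tfrac12c_0\bar Uw_j^sD_j+O(w_{j-1}^s),$$
and $F\ge F(b_{j-1})-Cw_{j-1}^s$ on $[b_{j-1},b_j]$. Thus $F$ is coercive.

Next subtract from $F'$ infinitely many disjoint translates of a smooth bump. The bump has values in $[0,1]$, equals 1 on a unit interval, and has support of length 3. Place the $i$-th bump on the positive axis, beyond the last point where the original $F$ is below $4i$. Then $F$ remains coercive, $|F'|\le2$, and (5) still holds. Put $f(x)=F(\langle e,x\rangle)$ and $y_k=\langle e,x_k\rangle$.

*Step 3: the good event.* Consider two martingale difference sequences. The first is $\eta_k\langle e,\zeta_k\rangle$. The second equals $\Psi_{w_j}(y_{k+1})-\mathbb E_k\Psi_{w_j}(y_{k+1})$ for $k\in I_j$, and is zero at other indices. By (4) and $|\Psi_w'|\le\frac32$, both are bounded by $C\eta_k(\delta_k\|\xi_k\|+1)$, with $C$ independent of $F$.

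Lemma 4.2 applies, with $e_k\le C((\delta_k\eta_k)^\alpha+\eta_k^2)$. Fix $j_0$ so large that $\eta_n\le\frac12$, $w_1\le\min\{w_*,1\}$, and $c_0D_j>20$ for all $j$. Enlarge it until the following event has probability at least $1-\varepsilon/2$: every sum of either sequence over an interval of indices in $[n,\infty)$ has absolute value at most 1.

Also, $y_n\ge y_1-\sum_{k<n}\eta_k(2+\|\xi_k\|)$. So $y_n\ge0$ with probability at least $1-\varepsilon/2$ if $y_1$ is large enough. Translating $f$ arranges this for the given $x_1$. We work on the intersection of the two events.

*Step 4: the iterate does not fall back.* We claim that if $y_i\ge b_j$ for some $i\ge n$, then $y_k\ge b_j-2$ for all $k\ge i$.

Suppose $k$ is the first violation, and let $l<k$ be the last time with $y_l\ge b_j$. The conditional mean of step $l$ is at least $-2\eta_l\ge-1$. Steps $l+1,\dots,k-1$ start in $[b_j-2,b_j)$, so their conditional means are nonnegative by (5) and Lemma 5.2. The martingale part of these steps totals at least $-1$. Hence $y_k\ge b_j-2$, a contradiction.

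*Step 5: the iterate completes every stage.* Suppose the iterate has reached $b_{j-1}$ at some time in $[n,\min I_j]$. This holds for $j=1$. Suppose also that it stays below $b_j$ from time $\min I_j$ through time $\max I_j+1$.

By Step 4 it then lies in $[b_{j-1}-2,b_j]$ throughout. By (5) and Lemma 5.3, $\Psi_{w_j}$ increases over the stage by at least $c_0D_j-1$. So $y$ increases by at least $c_0D_j-2$. This exceeds the length $c_0D_j/2+2$ of the interval, a contradiction.

By induction the iterate reaches every $b_j$. Step 4 then gives $y_k\to\infty$, and so $f(x_k)\to\infty$.

Finally, $\sum(\delta_k\eta_k)^\alpha<\infty$ and the Borel–Cantelli lemma show that the step lengths tend to zero almost surely. The iterate therefore lands on the plateau of all but finitely many bumps. On these plateaus $F'\to-1$, which gives $\limsup\|\nabla f(x_k)\|\ge1$. ∎

## 6 Conclusion and Future Directions

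Three series decide the almost sure convergence of SGD, $\delta$-GClip and G-Clip under Hölder smoothness and a bounded $\alpha$-th moment. Under isotropic heavy-tailed noise, any fixed floor makes the safe step sizes exactly those of SGD. A floor that decays fast enough avoids this restriction.

Our counterexamples are nonconvex, depend on the schedule, and act over long runs. They are consistent with the finite-horizon bounds of Zaman and Mukherjee (2026) and with the full-batch training guarantee of Tucat et al. (2025).

Two cases remain open under isotropic noise. Theorem 5.1 omits the boundary $\alpha=1+s$. It also does not decide whether G-Clip can be safe when $\sum\eta_k^{p_2}=\infty$.

## A Literature Review

### A.1 Almost Sure Convergence

The closest earlier result is Theorem 3 of Patel and Zhang (2021), which builds on Lei et al. (2020). It gives both conclusions of Definition 3 for SGD when $\sum\eta_k^{1+s}<\infty$ and the noise has a second moment. That moment may grow with the loss, which we do not allow.

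Mertikopoulos et al. (2020) and Jin et al. (2025) permit more slowly decaying steps. They use higher noise moments and require $f$ to be bounded where its gradient is small. The objectives on which our iterates climb violate that requirement.

Mukherjee and Liu (2026) prove almost sure convergence of clipped methods when the threshold exceeds a bound on the gradient noise. Stochastic approximation with infinite variance goes back to Krasulina (1969). We know of no earlier necessary and sufficient condition on the steps, thresholds and floors of a clipped method.

### A.2 Heavy Tails, Bias and Ratchets

Fatkhullin et al. (2025), Liu (2026) and Yamada et al. (2026) give finite-horizon guarantees for unclipped methods under heavy tails. Fatkhullin et al. also prove lower bounds for SGD, and they use fractional powers in Lyapunov functions, as we do in Lemma 4.3. Treating a Hölder-smooth function as smooth at a chosen scale is familiar from Nesterov (2015).

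The skewed two-point noise in Lemma 4.4 follows the bias examples of Koloskova et al. (2023); see also Nekrasova et al. (2026).

In physics, symmetric Lévy noise is known to produce a current in an asymmetric periodic potential (del-Castillo-Negrete et al., 2007; Pavlyukevich et al., 2010). Lemma 5.3 is a discrete version of this effect, driven by the noise that passes through the floor. Theorem 5.1 joins such ratchets at shrinking scales into one objective.

## B Proofs of Lemmas Needed for Theorem 4.1

### B.1 Proof of Lemma 4.2

(a) In the first case, use $\min\{r^a,r^b\}\le r^\alpha$. In the second, integration of the tail bounds the expectation by
$$(\sigma t)^\alpha\Big(\int_0^1br^{b-1-\alpha}dr+\int_1^\infty ar^{a-1-\alpha}dr\Big),$$
which is finite. For the last claim, write $\omega_m(r)=m^{1+s}\min\{(r/m)^2,(r/m)^{1+s}\}$.

(b) Split $X_k$ according to whether $\|X_k\|\le1$, and center each part conditionally. The small parts form an $L^2$ martingale whose increments have second moment at most $e_k$. The large parts have $L^1$ norm at most $2e_k$. Apply $L^2$ martingale convergence and Doob's inequality to the former. Apply absolute convergence and Markov's inequality to the latter. ∎

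### B.2 Proof of Lemma 4.3

**Smoothing.** Round each $m_k$ up to a power of 2, which preserves the hypotheses. Consider only large $k$, so that $m_k\le1$. Let $\varrho$ be a smooth even probability density supported in the unit ball, and put
$$f_m(x)=\int f(x+mz)\varrho(z)\,dz.$$
Then $f_m\ge f^\star$, the gradient $\nabla f_m$ is $(L,s)$-Hölder, and
$$|f_m-f|\le Lm^{1+s},\qquad\|\nabla f_m-\nabla f\|\le Lm^s,\qquad\|\nabla^2f_m\|\le Cm^{s-1}.$$
The last bound follows from $\nabla^2f_m(x)=-m^{-1}\int(\nabla f(x+mz)-\nabla f(x))\nabla\varrho(z)^\top dz$. Hence the first-order Taylor remainder of $f_m$ at displacement $\Delta$ is at most $C\omega_m(\|\Delta\|)$.

Minimizing the Hölder descent inequality along the negative gradient gives
$$\|\nabla f_m\|\le C(f_m-f^\star)^{s/(1+s)},$$
and likewise for $f$. So $W_m=(1+f_m-f^\star)^{1/(1+s)}$ is Lipschitz, uniformly in $m$. Write $\nabla W_m(x)=a\nabla f_m(x)$, where $a=a(x,m)\in(0,1]$. Concavity of the outer power and the Lipschitz bound together give
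$$W_m(x+\Delta)\le W_m(x)+a\langle\nabla f_m(x),\Delta\rangle+C\min\{a\,\omega_m(\|\Delta\|),\|\Delta\|\}.\tag{6}$$

**Descent.** Drop the index $k$, and put $b=\mathbb E_k\zeta_k$ and $\beta=\beta_k+Lm_k^s$. If $\|h\|\ge8\beta$, then $\|b\|\le\frac38\|h\|$, and
$$\langle\nabla f_m,h+b\rangle\ge\|G\|\|h\|\big(1-\tfrac38-\tfrac{11}{64}\big)\ge\tfrac14\|G\|\|h\|.$$
If $\|h\|<8\beta$ and $k$ is large, (H1) and (H2) show that $G$, $\nabla f_m$, $h$ and $b$ all have norm $O(\beta)$. In both cases,
$$\langle\nabla f_m,h+b\rangle\ge\tfrac14\|G\|\|h\|-C\beta^2.$$

For $\Delta=-\eta(h+\zeta)$, the last term of (6) is at most
$$Ca\,m^{s-1}\eta^2\|h\|^2+C\,\Omega_m(\eta\|\zeta\|).$$
Since $\eta m^{s-1}\to0$, the first part is eventually at most $\frac18a\eta\|G\|\|h\|$. Also, $\sum_k\sup|W_{m_{k+1}}-W_{m_k}|<\infty$, because $m_k$ leaves each dyadic value only once. Therefore, for large $k$,
$$\mathbb E_kW_{m_{k+1}}(x_{k+1})\le W_{m_k}(x_k)-\tfrac18a_k\eta_k\|G_k\|\|h_k\|+\epsilon_k,\qquad\epsilon_k\ge0,\quad\sum\mathbb E\epsilon_k<\infty.$$

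By the theorem of Robbins and Siegmund (1971), almost surely $W_{m_k}(x_k)$ converges and $\sum a_k\eta_k\|G_k\|\|h_k\|<\infty$. So $f(x_k)$ converges, $G_k$ is bounded, and $a_k$ is bounded away from zero. By (H1), $\sum\eta_k\|G_k\|^2<\infty$.

**Vanishing gradient.** Since $\min\{r^2,r\}\le\Omega_m(r)$, Lemma 4.2(b) shows that $\sum\eta_k(\zeta_k-\mathbb E_k\zeta_k)$ converges. The vectors $h_k+\mathbb E_k\zeta_k$ are bounded in norm by a finite random variable $B>0$.

Suppose $\|G_k\|\ge2\epsilon$ infinitely often, and choose $\tau>0$ with $L(2B\tau)^s\le\epsilon$. Take a large such $k$, and any $l\ge k$ with $\sum_{i=k}^{l-1}\eta_i\le\tau$. Then $\|x_l-x_k\|\le2B\tau$, so $\|G_l\|\ge\epsilon$. These indices $l$ contribute at least $\tau\epsilon^2$ to $\sum\eta_l\|G_l\|^2$. This happens for arbitrarily large $k$, which contradicts the convergence of the series. ∎

### B.3 Proof of Lemma 4.4

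**Noise.** Fix a large $n$, and let $\xi_k=0$ for $k<n$. For $k\ge n$ let
$$\xi_k=4\gamma_k(B_k-q_k),\qquad q_k=\tfrac14(\gamma_1/\gamma_k)^\alpha,$$
with independent $B_k\sim\mathrm{Bernoulli}(q_k)$. Then $\mathbb E|\xi_k|^\alpha\le2q_k(4\gamma_k)^\alpha\le C$.

Put $u_k=4\gamma_kq_k\le\gamma_k$, $\theta=1-\max\{\bar\delta,\frac13\}$ and $v_k=\theta u_k/4$. The sequence $v_k$ is non-increasing, and $\sum\eta_kv_k^2=\infty$ because $S_2=\infty$.

Suppose $0\le f'(x_k)\le v_k$. If $B_k=0$, then $|g_k|\le\gamma_k$ and no clipping occurs. If $B_k=1$, then $g_k\ge3\gamma_k$ and the scaling factor is at most $1-\theta$. Hence
$$\mathbb E_k\varphi_k(g_k)\le f'(x_k)-3\theta q_k\gamma_k\le-2v_k.\tag{7}$$

**Objective.** Let $X_k=\sum_{i=n}^{k-1}\eta_iv_i$, which tends to infinity. Let $V=v_k$ on $[X_k,X_{k+1})$. Define $f'=0$ on $(-\infty,0]$, and
$$f'(x)=\min\{1,x\}\int_{x+1}^{x+2}V(y)\,dy\qquad(x>0).$$
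This derivative is nonnegative, bounded and Lipschitz, so $f\in\mathcal H_s$. It is at most $v_k$ on $[X_k-1,\infty)$. Since $\int V=\sum\eta_kv_k^2=\infty$, we have $f(x)\to\infty$ as $x\to\infty$.

**Trajectory.** Start at $x_1=0$, so that $x_n=0$. Let $M_k=\sum_{i=n}^{k-1}\eta_i(\varphi_i(g_i)-\mathbb E_i\varphi_i(g_i))$. Since $\varphi_k$ is 1-Lipschitz,
$$\mathbb E(M_{k+1}-M_k)^2\le\eta_k^2\operatorname{Var}\xi_k\le C\eta_k\gamma_k(X_{k+1}-X_k).$$
The Hájek–Rényi inequality for martingales gives
$$\mathbb P(\exists k:|M_k|>1+X_k)\le\sum_{k\ge n}\frac{\mathbb E(M_{k+1}-M_k)^2}{(1+X_{k+1})^2}\le C\sup_{k\ge n}\eta_k\gamma_k,$$
which is at most $\frac12$ for large $n$. Outside this event, (7) and induction give $x_k\ge2X_k-M_k\ge X_k-1$. Hence $f(x_k)\to\infty$. ∎

### B.4 Proof of Lemma 4.5

**Levels and noise.** Let $w_j=2^{-j}$ and $I_j=\{k\in\mathcal K:w_j\le r_k<2w_j\}$. These finite sets are ordered in time. For $k\in I_j$ put
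$$\Gamma_k=w_j/\eta_k,\qquad q_k=\Gamma_k^{-\alpha}/16,$$
and let $N_j=\sum_{k\in I_j}q_k$. The hypotheses and (2) give
$$\Gamma_k\le\gamma_k,\qquad\Gamma_k\to\infty,\qquad q_k\Gamma_k\le w_j^s/4,\qquad\sum_jN_jw_j^{1+s}=\infty.$$
The third bound uses $\eta_k^{\alpha-1}=\mu_k^{\alpha-1+s}\le(2w_j)^{\alpha-1+s}$.

Keep only the levels $j\ge j_0$ with $N_jw_j\ge16$. The last series still diverges. By (2), we may take $j_0$ so large that on kept levels $\Gamma_k\ge12$, and $4\eta_kw_j^s\le w_j/100$ for all $k\ge\min I_j$. We also require $3\eta_1w_{j_0}^s\le1$ and $j_0\ge1$.

On kept levels let $\xi_k=-\Gamma_k(B_k-q_k)$, with independent $B_k\sim\mathrm{Bernoulli}(q_k)$. At all other times let $\xi_k=0$. Then $\mathbb E|\xi_k|^\alpha\le1$. Call $B_k=1$ a *spike*. By Chebyshev's inequality, level $j$ has fewer than $N_j/2$ spikes with probability at most $4/N_j\le w_j/4$. So with probability at least $\frac12$, every kept level has at least $N_j/2$ spikes.

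**Objective.** Let $n_j=\lfloor N_jw_j/4\rfloor-1\ge N_jw_j/8$. Place blocks $[a_j,a_j+n_j]$ in order, with the first starting at 0 and with gaps of length 1. On block $j$ put
$$f'(x)=w_j^s\big(1-2\cos(4\pi x/w_j)\big).$$
This equals $-w_j^s$ at all multiples of $w_j/2$, including the endpoints. Interpolate linearly across the gaps. Let $f'=f'(0)$ on $[-1,0]$, let $f'=0$ on $(-\infty,-2]$, and interpolate linearly in between.

Block $j$ gains height $n_jw_j^s$, while the losses in the gaps are summable. Thus $f\in\mathcal H_s$ and $f(x)\to\infty$ as $x\to\infty$.

**Trajectory.** Start at $x_1=0$. Before the noise begins, the iterate stays in $[-1,\infty)$, since $f'\le0$ on $[-1,0]$ and each step has length at most 1.

Let $z\in[a_j-1,a_j+n_j]$ be a multiple of $w_j/2$, and let $k\ge\min I_j$. We claim that $x_k\ge z$ implies $x_{k+1}\ge z$. Indeed $\xi_k\le w_j^s/4$, and there are two cases.

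- On $[z,z+w_j/100]$ we have $f'\le-w_j^s/2$, so the step is to the right.
- Further to the right we have $f'\le3w_j^s$, so a step to the left has length at most $w_j/100$.

At a spike of level $j$ we have $g_k\le-\Gamma_k/2$. By (1) and $\Gamma_k\le\gamma_k$, the iterate then moves right by at least $w_j/2$. So $2(n_j+1)/w_j\le N_j/2$ spikes carry it from $[a_j-1,\infty)$ into $[a_j+n_j,\infty)$, where it remains. This is the starting condition for the next kept level. By induction $x_k\to\infty$, and so $f(x_k)\to\infty$. ∎

## C Proofs of Lemmas Needed for Theorem 5.1

### C.1 Proof of Lemma 5.2

The direction of the mean, its independence of $e$, and oddness all follow from orthogonal invariance. Since $H_k(0)=0$,
$$H_k(t)=\int_0^t\mathbb E\langle e,D\varphi_k(\tau e+\xi)e\rangle\,d\tau.$$
The integrand lies in $[0,1]$. It is at least $\mathbb P(\|\xi\|<\gamma-|\tau|)$, which is bounded away from zero for small $|\tau|$. This gives the two bounds.

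The floors converge and $\|\xi\|$ has no atoms. So $D\varphi_k(\tau e+\xi)$ converges almost surely as $\tau\to0$ and $k\to\infty$. Dominated convergence gives a limit $\kappa\ge\mathbb P(\|\xi\|<\gamma)>0$. ∎

### C.2 Proof of Lemma 5.3

**The profile.** The variable $\langle e,\xi\rangle$ is symmetric, and its tail is asymptotic to a positive multiple of $r^{-\alpha}$. By the standard expansion of its characteristic function (Feller, 1971, Chapter XVII), there is $c_\alpha>0$ with
$$\mathbb E[1-\cos(\tau\langle e,\xi\rangle)]=(c_\alpha+o(1))\tau^\alpha\qquad(\tau\downarrow0).\tag{8}$$

Define a linear operator by $A\cos n\theta=-c_\alpha n^\alpha\cos n\theta$. Take $\chi=a(\cos\theta-\cos2\theta)$ with $a>0$ small. Then
$$A\chi=ac_\alpha(-\cos\theta+2^\alpha\cos2\theta),$$
$$(\chi')^2=a^2\big(\tfrac52-2\cos\theta-\tfrac12\cos2\theta+2\cos3\theta-2\cos4\theta\big).$$
Both $A\chi$ and $\chi'A\chi$ have mean zero. Expanding $1/(1+\chi')$ therefore gives
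$$\frac1{2\pi}\int_0^{2\pi}\frac{A\chi}{1+\chi'}\,d\theta=c_\alpha(1-2^{\alpha-2})a^3+O(a^4).$$
This is positive for small $a$, because $\alpha<2$. Fix such an $a$ with $|\chi|,|\chi'|\le\frac12$. Then fix $c_0>0$ so small that
$$U=\frac{A\chi-4c_0}{\kappa(1+\chi')}$$
has positive mean.

**The effect of the noise.** Drop the index $k$. Below, $o(1)$ refers to $w\to0$, uniformly in the other variables. This limit forces $k\to\infty$ and $\eta/w\to0$, since $\eta\le\varepsilon_1w^{1+s}$. Write
$$\langle e,\varphi(te+\xi)\rangle=Z+R,\qquad Z=\langle e,\varphi(\xi)\rangle.$$
Then $Z$ is symmetric, $|R|\le|t|$ and $\mathbb ER=H_k(t)$. By (1), $|Z-\delta\langle e,\xi\rangle|\le\gamma$.

Use (8) and the inequality $|\cos(u+v)-\cos u|\le|uv|+v^2/2$. For $n=1,2$ they give
$$\mathbb E[1-\cos(n\eta Z/w)]=(c_\alpha+o(1))(n\delta\eta/w)^\alpha+O(\eta^2/w^2).$$
The hypotheses give $(\delta\eta/w)^\alpha=\eta w^{s-1}(1+O(\varepsilon_1))$ and $\eta^2/w^2\le\varepsilon_1\eta w^{s-1}$. By the symmetry of $Z$,
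$$\mathbb E\Psi_w(y-\eta Z)-\Psi_w(y)=\eta w^s\big[A\chi(y/w)+O(\varepsilon_1)+o(1)\big].\tag{9}$$

**The effect of the slope.** Since $|\Psi_w''|\le C/w$, $\mathbb E|Z|\le C$ and $|t|\le C$,
$$\mathbb E\big[\Psi_w(y-\eta Z-\eta R)-\Psi_w(y-\eta Z)\big]=-\eta H_k(t)\big(1+\chi'(y/w)\big)+o(1)\,\eta|t|.\tag{10}$$

Add (9) and (10), and let $K_1$ be a large constant.

- If $t<-K_1w^s$, Lemma 5.2 gives $-H_k(t)\ge c|t|$. The sum is then at least $\eta(c|t|/4-Cw^s)$, which exceeds $c_0\eta w^s$ when $K_1$ is large.
- If $-K_1w^s\le t\le w^sU(y/w)$, then $H_k(t)=\kappa t+o(w^s)$. By the definition of $U$, the sum is at least $\eta w^s(4c_0-O(\varepsilon_1)-o(1))$.

Choosing first $\varepsilon_1$ and then $w_*$ small enough makes the last bound at least $c_0\eta w^s$. ∎
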